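# ONE NONNEGATIVITY CONSTRAINT IN SUBGAME PERFECT EQUILIBRIUM PROBLEMS: UNIVERSALITY AND SHARP LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subgame perfect equilibrium problems with quadratic utilities and linear constraints can be approached by dividing the feasible space into facets, one for each pattern of active constraints. This suggests that problems with few constraints are simple. This paper shows that, with two agents and many periods, a single nonnegativity constraint can do the work of arbitrarily many constraints. Any problem with scalar decisions, each confined to a nonempty interval by inequalities linear in that decision and the past, is reproduced exactly by a problem whose only constraint is that the last decision be nonnegative. The horizon grows linearly in the number of constraints removed. Deciding whether a one-constraint problem has a pure equilibrium is polynomially equivalent to deciding the first-order theory of the reals, and so is provably not possible in polynomial time. For one-constraint problems with $\tau$ sequential decisions, we also determine the largest number of affine pieces of the first decision as a function of a scalar initial state. It is exactly $2^{\tau-1}+1$ if best responses are unique after every history, and $2^{2^{\Theta(\tau)}}$ if later ties are allowed, even with bounded state dimension.

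Keywords: Games/group decisions, Noncooperative: subgame perfect equilibria, linear-quadratic games. Programming: multilevel, computational complexity.

---

Dynamic models of imperfect competition often combine quadratic utilities with linear restrictions on production. Two special cases are well understood. Without restrictions, and under the usual nonsingularity conditions, backward recursion produces affine strategies (Başar and Olsder, 1999). With one agent and a strictly concave utility, the solution is piecewise affine with at most one piece per set of active constraints (Bemporad et al., 2002).

Macal and Hurter (1992) developed a decomposition of the second kind for the subgame perfect equilibrium (SPE) of a two-agent, two-period problem. Each pattern of second-period complementarity conditions defines a convex set, called a facet, and their algorithm searches the facets in turn. They conclude, with reference to Macal (1989), that the facet count is governed by the constraints alone and that the method therefore extends to any horizon. By their count, a problem with one sign constraint and otherwise unrestricted variables has two facets. Polyhedral partitions and active sets remain basic tools for constrained dynamic games (Di and Lamperski, 2020; Laine et al., 2023).

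Lower bounds are known for related models. Multilevel linear programs are hard for the levels of the polynomial hierarchy (Jeroslow, 1985; Sugishita and Carvalho, 2026). Equilibrium existence among Stackelberg leaders is $\Sigma_2^p$-hard (Carvalho et al., 2024). Bilevel linear programming is NP-complete even with one leader variable (Sugishita and Carvalho, 2025). Meijer et al. (2025) showed that several geometric games with real moves are complete for the first-order theory of the reals. Each of these constructions uses a growing number of constraints, so none limits a method whose cost depends mainly on that number.

We obtain lower bounds with two agents and one linear constraint. Although the constraint applies only once, it is anticipated in every earlier period. Our central observation is that a fixed block of unconstrained periods can extract an absolute value from this anticipation and then restore it for further use. The same constraint can thus be used indefinitely.

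Section 1 gives the model. Section 2 shows that one constraint can replace all the others, for scalar decisions confined to nonempty intervals determined by the past. Section 3 determines how many pieces a sequential one-constraint problem can have. Section 4 settles the complexity of equilibrium existence.

## 1 FORMULATION

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $\tau$ | number of periods |
| $x_0\in\mathbf R^d$ | initial state |
| $x_t$ | decisions made in period $t$ |
| $h=(x_0,\dots,x_{t-1})$ | history at $t$ |
| $D_t(h)$ | feasible decisions at $h$ |
| $U=(U_1,U_2)$ | total utilities of the two agents |
| $a^+$ | $\max\{a,0\}$ |

A *quadratic* is a polynomial of degree at most two.

### 1.2 General Formulation

**Definition 1:** In a *problem*, one or both agents make a real scalar decision in each period after observing the history. Two decisions in the same period are simultaneous. Each $U_i$ is a quadratic in $(x_0,\dots,x_\tau)$. An SPE is a pair of pure strategies that is a Nash equilibrium after every feasible history. The problem has *state dimension* at most $n$ if $U=\sum_t u_t(s_{t-1},x_t)$, where the $u_t$ are pairs of quadratics, $s_0=x_0$, each $s_t$ is affine in $(s_{t-1},x_t)$, and each $s_t$ has at most $n$ coordinates. □

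**Assumption 2:** Each constraint is a weak linear inequality in one current decision and the history. The set $D_t(h)$, a product of closed intervals, is nonempty after every feasible history. □

**Definition 3:** A problem is

- *sequential* if each period has one decision;
- a *one-constraint problem* if period $\tau$ has one decision and the only constraint is $x_\tau\ge0$;
- *regular* if it is sequential and backward recursion yields exactly one maximizer after every history, for every $x_0$.

A problem has *value* $V:\mathbf R^d\to\mathbf R^2$ if, for every $x_0$, an SPE exists and every SPE yields the utilities $V(x_0)$. □

We use the standard set-valued form of backward recursion (compare Harris, 1985). Let $r$ be a vector function of complete histories whose first two coordinates are $U$. Let $\Pi_t(h)$ be the set of values of $r$ at SPE outcomes of the subgame at $h$, so that $\Pi_{\tau+1}(h)=\{r(h)\}$.

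**Proposition 4:** *We have $v\in\Pi_t(h)$ if and only if*

$$
\exists x\in D_t(h)\ \ \forall x'\in D_t(h)\ \ \exists v'\in\Pi_{t+1}(h,x'):\quad
(x'=x\to v'=v)\ \wedge\bigwedge_{i=1,2}\bigl(x'_{-i}=x_{-i}\to v'_i\le v_i\bigr). \tag{1}
$$

*Here $x_{-i}$ is the current decision, if any, of the agent other than $i$.*

**Proof:** By the one-deviation principle, an SPE at $h$ consists of an SPE after each $(h,x')$, together with a decision $x$ from which neither agent gains by deviating. The equilibria after different $x'$ can be selected independently. □

### 1.3 Facets and Pieces

The *pieces* of a piecewise affine function of a scalar are the maximal intervals on which it is affine. Their finite endpoints are its *breakpoints*.

If $x_0$ is regarded as an earlier decision, the agent making it optimizes over the graph of the subsequent equilibrium outcome. Facets are meant to divide this graph into convex sets. A convex subset of the graph lies over a single piece, so the number of pieces is a lower bound on the size of every such division.

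## 2 UNIVERSALITY OF ONE CONSTRAINT

**Theorem 5:** *Let $P$ satisfy Assumption 2 and have $\tau$ periods and $m$ constraints. There are a one-constraint problem $P'$ with at most $\tau+134m+2$ periods and an affine map that, for every $x_0$, takes the SPE outcomes of $P'$ onto those of $P$ and preserves both utilities. The periods of $P'$ after $\tau$ are sequential. For rational data, $P'$ can be constructed in polynomial time.* □

The proof has four steps:

1. Turn the constraint into a pair of payoffs proportional to $a^+$.
2. Extract an absolute value from this pair while reproducing the pair.
3. Use repeated extractions to evaluate piecewise affine circuits.
4. Use a circuit to project unrestricted decisions onto the feasible set of $P$.

### 2.1 Operations on Value Functions

**Definition 6:** Let $W$ and $V$ be $\mathbf R^2$-valued functions on Euclidean spaces. Write $W\Rightarrow_nV$ if there are $n$ unconstrained sequential periods, with quadratic utilities and affine state transitions, such that backward recursion from the terminal payoff $W$ has the following properties. At each period and state a maximizer exists, all maximizers give the same pair of utilities, and the pair obtained at the initial state is $V$. □

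Suppose that $W$ is the value of a problem and we place these periods before it. By Proposition 4, the longer problem has value $V$, and its SPE decisions in the new periods are the maximizers in Definition 6. Thus the arrow points backward in time.

Three rules are immediate.

- Arrows compose, and their lengths add.
- An affine substitution for the state, or the addition of a pair of quadratics, needs no new period.
- If $W\Rightarrow_nV$, then $R(g)+W\Rightarrow_nR(g)+V$ for any pair $R$ of functions of further variables $g$. These variables are simply carried along in the state.

For $\varphi:\mathbf R\to\mathbf R^k$ and $p,q\in\mathbf R^k$, put

$$L_\varphi(a,p,q)=\bigl(p\cdot\varphi(a),\ q\cdot\varphi(a)\bigr).$$

The case $\varphi(a)=a^+$ is denoted by

$$H(a,p,q)=(pa^+,\ qa^+).$$

The next two lemmas use the familiar device of eliciting a forecast by a quadratic loss.

**Lemma 7:** *$H$ is the value of a sequential two-period one-constraint problem.*

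**Proof:** Agent 2 chooses $w\in\mathbf R$, and then agent 1 chooses $z\ge0$. The utilities are

$$U_1=-(z-a)^2+(w-a)^2+pw,\qquad U_2=-(w-z)^2+qz.$$

Agent 1 chooses $z=a^+$ regardless of $w$. Hence agent 2 chooses $w=a^+$. □

**Lemma 8:** *Let $\varphi:\mathbf R\to\mathbf R^k$, let $\ell$ be affine, and let $Q$ be a pair of quadratics. Then $L_\varphi\Rightarrow_{2k}Q\bigl(s,\varphi(\ell(s))\bigr)$.*

**Proof:** Agent 1 chooses $w\in\mathbf R^k$ and then agent 2 chooses $w'\in\mathbf R^k$, one coordinate per period. The utilities are

$$L_\varphi(\ell(s),2w,2w')+\bigl(Q_1(s,w'),\,Q_2(s,w)\bigr)-\bigl(\|w\|^2+\|w'\|^2\bigr)(1,1).$$

Write $\varphi$ for $\varphi(\ell(s))$. The utility of agent 2 depends on $w'$ only through $2w'\cdot\varphi-\|w'\|^2$, so $w'=\varphi$ regardless of $w$. The same reasoning then gives $w=\varphi$. All terms other than $Q(s,\varphi)$ cancel. □

### 2.2 Regeneration of the Constraint

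Let $b(y)$ be the projection of $y$ onto $[-1,1]$, let $z(y)=(|y|-1)^+$, and put $\sigma=(b,z)$. The image of $\sigma$ is a U-shaped curve: two vertical half-lines joined at the bottom by a segment. An agent who selects a point on this curve selects a nonnegative height and, independently, a side. The height will reproduce the constraint, and the side will produce an absolute value.

**Lemma 9:** *For every $c\in\mathbf R^2$,*

$$H(a,p,q)\ \Rightarrow_{22}\ H(a,p,q)+c\,|e|,$$

*where $e$ is an additional state variable.*

**Proof that $H\Rightarrow_5L_\sigma$:** The state is $(a,p,q)$ with $p,q\in\mathbf R^2$. Agent 2 chooses $w\in\mathbf R^2$ in two periods, and then agent 1 chooses $y\in\mathbf R$. Put

$$\pi=(a-y,\ |y|),\qquad f(w)=-\tfrac12w_1^2-w_2,$$

and let the utilities be

$$\bigl(f(\pi)-f(w)+p\cdot w,\ \ -\|w-\pi\|^2+q\cdot\pi\bigr).$$

Since $|y|=2y^+-y$, Lemma 8 supplies this pair from $H$ in two periods.

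Agent 1 maximizes $-\frac12(a-y)^2-|y|$. The unique maximizer is $y=a-b(a)$, which gives $\pi=\sigma(a)$. Agent 2 therefore chooses $w=\sigma(a)$, and the resulting pair is $L_\sigma(a,p,q)$.

**Proof that $L_\sigma\Rightarrow_6H+(1,\mu)|e|$ for every constant $\mu$:** The state is $(a,p,q,e)\in\mathbf R^4$. Agent 2 chooses $w\in\mathbf R$, and then agent 1 chooses $y\in\mathbf R$. With $(b,z)=\sigma(y)$, let the utilities be

$$\bigl(eb-(z-a)^2+(w-a)^2+pw,\ \ \mu eb-(w-z)^2+qz\bigr).$$

Lemma 8 supplies this pair from $L_\sigma$ in four periods. For every $y$,

$$eb\le|e|\qquad\text{and}\qquad-(z-a)^2\le-(a^+-a)^2.$$

Both bounds are attained at one of the points $y=\pm(1+a^+)$. Consequently every maximizer has $eb=|e|$ and $z=a^+$, and all maximizers give the same pair of utilities. Agent 2 then chooses $w=a^+$, and the resulting pair is

$$\bigl(pa^++|e|,\ \ qa^++\mu|e|\bigr).$$

**Conclusion:** These eleven periods add $(1,\mu)|e|$ to $H$. Eleven more, with the roles of the agents exchanged, add $(\mu',1)|e|$. Take $\mu=c_2-1$ and $\mu'=c_1-1$. □

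### 2.3 Evaluation of Circuits

**Definition 10:** A *circuit with $N$ gates* on the input $s$ is a list of affine functions $\ell_1,\dots,\ell_N$. Its gate values $Y(s)\in\mathbf R^N$ are given by $Y_j=|\ell_j(s,Y_1,\dots,Y_{j-1})|$. □

The maximum or minimum of two numbers costs one gate, because $\max\{u,v\}=(u+v+|u-v|)/2$.

**Proposition 11:** *For any circuit with $N$ gates, any pair $Q$ of quadratics, and any pair $R$ of functions,*

$$R(s)+H(a,p,q)\ \Rightarrow_{134N}\ R(s)+Q(s,Y(s))+H(a,p,q).$$

*The added periods do not depend on $R$ and use states of dimension $\dim s+2N+O(1)$. Their first $N$ equilibrium decisions are $Y(s)$.*

**Proof:** Define

$$\delta(y,\ell)=|y+\ell|+|y-\ell|-|\ell|-y=2\max\{|y|,|\ell|\}-|\ell|-y.$$

Then $\delta\ge0$, with equality exactly when $y=|\ell|$. For $y\in\mathbf R^N$, put

$$C(s,y)=\sum_{j=1}^N\delta\bigl(y_j,\ell_j(s,y_1,\dots,y_{j-1})\bigr).$$

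This is a linear combination of an affine function and $3N$ absolute values of affine functions of $(s,y)$. Hence $6N$ applications of Lemma 9 lead from $R+H$ to

$$R(s)+H+\bigl(Q_1(s,y')-C(s,y),\ \ Q_2(s,y)-C(s,y')\bigr).$$

Place $2N$ periods in front. In them agent 1 chooses $y_1,\dots,y_N$, and then agent 2 chooses $y'_1,\dots,y'_N$.

The utility of agent 2 depends on $y'$ only through $C(s,y')$. After any partial choice of $y'$, there is exactly one way to make all remaining summands vanish. Thus each maximizer is unique, and $y'=Y(s)$ regardless of $y$. The same argument now gives $y=Y(s)$. The number of periods is $22\cdot6N+2N=134N$. □

Start from Lemma 7, apply Proposition 11 with $R=0$, and substitute $(a,p,q)=0$. This shows that $Q(s,Y(s))$ is the value of a sequential one-constraint problem with $134N+2$ periods. We call it the *tail* for $Q$ and $Y$.

### 2.4 Removal of the Original Constraints

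**Proof of Theorem 5:** In the first $\tau$ periods of $P'$, the agents move in the same order as in $P$ but make unrestricted decisions $\xi_t$. Define $x_t$ recursively as the coordinatewise projection of $\xi_t$ onto $D_t(x_0,\dots,x_{t-1})$. Let $\rho$ be the resulting map from unrestricted histories to feasible histories.

Each constraint requires at most one maximum or minimum. Hence $\rho(x_0,\xi)$ is affine in $(x_0,\xi)$ and the gate values of a circuit with at most $m$ gates. Append the tail with value $U(\rho(x_0,\xi))$, and give the agents no other utility.

In every SPE of the tail, the gate values appear as decisions. Thus $\rho(x_0,\xi)$ is a fixed affine function of the outcome of $P'$. For $P'$, let $r$ consist of the utilities and this affine function. For $P$, let it consist of the utilities and the outcome. We claim that

$$\Pi'_t(h)=\Pi_t(\rho(h))\qquad(1\le t\le\tau+1). \tag{2}$$

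The case $t=\tau+1$ holds by the construction of the tail. Assume (2) at $t+1$ and fix $h$. The projection $\xi_t\mapsto x_t$ acts separately on each agent's decision and maps onto $D_t(\rho(h))$.

Suppose that $\xi$ satisfies (1) for $v$ in $P'$, and let $x$ be its projection. Given a feasible $x'$, choose a preimage $\xi'$ that agrees with $\xi$ in every coordinate in which $x'$ agrees with $x$. The vector $v'$ supplied for $\xi'$ satisfies (1) for $x'$.

Conversely, suppose that $x$ satisfies (1) for $v$ in $P$, and choose any preimage $\xi$. Given $\xi'$, use the vector $v'$ supplied for its projection $x'$. This satisfies (1), since $x'$ agrees with $x$ wherever $\xi'$ agrees with $\xi$.

This proves (2), and the case $t=1$ is the asserted correspondence. The construction composes polynomially many rational affine maps, so it takes polynomial time. □

The construction is compatible with the usual concavity requirement.

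**Proposition 12:** *A problem that ends with a tail can be modified so that each $U_i$ is strictly concave in the vector of agent $i$'s own decisions. The modification adds no constraint, at most triples the horizon, and preserves the SPE values of the original decisions and utilities. For rational data it takes polynomial time.*

**Proof:** For each decision $x$ other than the last, insert before the last period a period in which the other agent chooses $\tilde x\in\mathbf R$. Subtract $K(\tilde x-x)^2$ from both utilities, where $K>0$. After every history $\tilde x=x$ is the unique optimal choice, so the new terms vanish and (1) yields the same sets as before.

Each pair $(x,\tilde x)$ contains one decision of each agent. The Hessian of $U_2$ in agent 2's decisions therefore becomes $M_2-2KI$. That of $U_1$ in agent 1's decisions becomes $M_1-2K\,\mathrm{diag}(1,\dots,1,0)$. Here $M_1,M_2$ do not depend on $K$, and the last diagonal entry of $M_1$ is $-2$ by Lemma 7. Taking a Schur complement shows that both Hessians are negative definite when $K>\|M_1\|+\|M_1\|^2+\|M_2\|$. □

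## 3 THE NUMBER OF PIECES

Throughout this section, problems are sequential one-constraint problems. There are three cases.

### 3.1 Identical or Opposed Interests

We first note that the growth studied below requires utilities that are neither identical nor opposite.

**Proposition 13:** *Suppose that $U_2=\pm U_1$ and that backward recursion always has a maximizer. Then agent 1's value in every period has the form $Q(h)+c\,(\ell(h)^+)^2$, with $Q$ quadratic and $\ell$ affine.*

**Proof:** Consider the maximum or minimum of $\kappa y^2+c(y^+)^2+my$ over $y\in\mathbf R$ or over $y\ge0$. If it is finite for all $m$, it is positively homogeneous of degree two in $m$. It is then a linear combination of $m^2$ and $(m^+)^2$.

In our application $m$ is affine in $h$, so it is either constant or takes every real value. This proves the assertion for period $\tau$. It also proves the inductive step when $\ell$ involves the current decision, by the change of variable $y=\ell(h,x_t)$. Otherwise the mover optimizes a quadratic, and the form is again preserved. □

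### 3.2 Regular Problems

**Theorem 14:** *The SPE outcome of a regular one-constraint problem has the form $B(x_0)+\gamma(\ell(x_0))$. Here $B$ is affine, $\ell$ is affine and real valued, and $\gamma$ is continuous and piecewise affine with at most $2^{\tau-1}+1$ pieces.*

**Proof:** We show by backward induction that $(x_t,\dots,x_\tau)$ has this form as a function of the history $h$, with at most $2^{\tau-t}$ breakpoints.

In period $\tau$, the mover maximizes $\kappa x^2+m(h)x$ over $x\ge0$, with $m$ affine. If $\kappa<0$, then $x=(-m(h)/2\kappa)^+$. Otherwise regularity forces $\kappa=0$ and $x=0$.

Now suppose that the decisions after $t$ are $B(h,x_t)+\gamma(\ell(h,x_t))$, where $\gamma$ has $N$ breakpoints.

*Case 1: $\ell$ does not involve $x_t$.* The mover's objective is quadratic in $x_t$. Its leading coefficient is constant, and is negative by regularity. Its linear coefficient is affine in $(h,\gamma(\ell(h)))$, and hence so is the maximizer. No breakpoint is added.

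*Case 2: $\ell$ involves $x_t$.* Use $y=\ell(h,x_t)$ as the decision variable, and let $y^*(h)$ be the maximizer. On each open interval $J$ cut out by the breakpoints of $\gamma$, the objective is a quadratic in $(h,y)$. Let $\kappa_J$ be its coefficient of $y^2$. When $\kappa_J<0$, let $\eta_J(h)$ be its stationary point, which is affine in $h$.

A unique maximizer can lie in $J$ only if $\kappa_J<0$, and it then equals $\eta_J(h)$. Thus $y^*(h)$ is always a breakpoint or one of the numbers $\eta_J(h)$, so $y^*$ is locally bounded. Its graph is closed because the objective is continuous. Therefore $y^*$ is continuous.

Suppose that $S_J=\{h:y^*(h)\in J\}$ is nonempty. It is an open subset of the convex set $Z_J=\{h:\eta_J(h)\in J\}$. It is also closed in $Z_J$, since it is the subset of $Z_J$ on which $y^*=\eta_J$. Hence $S_J=Z_J$.

If $\eta_J$ is constant for such a $J$, then $y^*$ is constant. The same is true, by continuity, if all $S_J$ are empty. Otherwise the nonempty $S_J$ are pairwise disjoint preimages of open intervals under nonconstant affine functions. Two such sets intersect if the gradients are linearly independent. All these gradients are therefore parallel, and

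$$S_J=\{h:\ell'(h)\in I_J\}$$

for a single linear function $\ell'$ and disjoint open intervals $I_J$.

Each $I_J$ has as many finite endpoints as $J$, so there are at most $2N$ endpoints in all. Consider a component of $\mathbf R\setminus\bigcup I_J$. On its preimage, which is convex, $y^*$ is continuous and takes only breakpoint values, so it is constant. It follows that $y^*$ and $\gamma(y^*)$ are continuous functions of $\ell'(h)$ that are affine between these endpoints. All decisions from period $t$ onward are affine in $(h,y^*,\gamma(y^*))$, which completes the induction. □

The bound is attained for every horizon.

**Theorem 15:** *For every $\tau$ there is a regular one-constraint problem of state dimension one in which the SPE decision $x_1$ has exactly $2^{\tau-1}+1$ pieces as a function of $x_0$. After every history, the mover's objective, including the equilibrium continuation, is strictly concave.*

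**Proof:** Agent 1 moves in odd periods and agent 2 in even periods. Define

$$b_t=x_{t-1}-2x_t\ \ (t<\tau),\qquad b_\tau=2x_\tau-x_{\tau-1},\qquad\theta_t=b_t(1-b_t),$$

$$f_t=\theta_t-2\theta_{t+1}\ \ (t<\tau),\qquad f_\tau=-(x_\tau-x_{\tau-1})^2.$$

Let $U_i$ be the sum of $\varepsilon^tf_t$ over the periods in which agent $i$ moves, where $\varepsilon>0$ is small. Only consecutive decisions interact, so the preceding decision serves as the state. The mover at $t$ maximizes

$$F_t=f_t+\varepsilon^2f_{t+2}+\varepsilon^4f_{t+4}+\cdots,$$

because that agent's earlier terms are already fixed. These objectives also define a recursion for $\varepsilon=0$.

We prove the following by backward induction, with $N=2^{\tau-t}$.

(a) For all small $\varepsilon\ge0$, the decisions $x_t,\dots,x_\tau$ are unique continuous functions of $x_{t-1}$. They are affine on the intervals cut out by $N$ distinct points, each of which is a breakpoint of $x_t$. The points and the affine coefficients are continuous in $\varepsilon$.

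(b) For $\varepsilon=0$, the points are $0,\dots,N-1$. Label the closed intervals $J_{-1},\dots,J_{N-1}$ from left to right. Then $\theta_t=(x_{t-1}-j)(j+1-x_{t-1})$ on $J_j$.

For $t=\tau$ we have $x_\tau=x_{\tau-1}^+$ and $b_\tau=|x_{\tau-1}|$, so both statements hold.

Assume them at $t+1$ with $N$ points, and write $a=x_{t-1}$, $y=x_t$. Up to a function of $a$ alone,

$$F_t=4ay+G_\varepsilon(y),$$

where $G_\varepsilon$ is continuous and is quadratic on each of the $N+1$ intervals. For $\varepsilon=0$, statement (b) gives

$$\frac{\partial F_t}{\partial y}=4(a-y-j-1)\qquad\text{in the interior of }J_j. \tag{3}$$

Thus $G_0''=-4$ on each interval, and $G_0'$ drops by 4 at each of the $N$ points. By (a), the second derivatives remain negative and the drops remain positive for small $\varepsilon$. Hence $F_t$ is strictly concave and has a unique maximizer.

The maximizer equals one of the $N$ points, say $c$, exactly when

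$$-G_\varepsilon'(c-)/4\le a\le-G_\varepsilon'(c+)/4.$$

These are $N$ disjoint intervals of positive length. On each complementary interval, the maximizer is affine and strictly increasing, and it stays within one of the old intervals. This proves (a) with $2N$ points.

For $\varepsilon=0$, equation (3) gives $y=j$ on the new interval $J_{2j}=[2j,2j+1]$, and $y=a-j-1$ on the new interval $J_{2j+1}$. The corresponding values of $b_t$ are $a-2j$ and $2j+2-a$. Substitution into $b_t(1-b_t)$ proves (b). □

### 3.3 Numerical Example

For $\tau=3$ one may take $\varepsilon=1$. The additional term $f_3=-\min\{x_1,0\}^2$ affects only the leftmost piece. Table I gives the outcome. The constraint holds with equality on the first four pieces, and the graph of the outcome over their union is not convex.

**Table I** Equilibrium Outcome with Three Periods and One Constraint

| $x_0$ | $x_1$ | $x_2$ | $x_3$ |
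|---|---|---|---|
| $(-\infty,0]$ | $2x_0/3$ | $2x_0/3$ | $0$ |
| $[0,1]$ | $0$ | $0$ | $0$ |
| $[1,2]$ | $x_0-1$ | $0$ | $0$ |
| $[2,3]$ | $1$ | $0$ | $0$ |
| $[3,\infty)$ | $x_0-2$ | $x_0-3$ | $x_0-3$ |

### 3.4 Problems with Ties

The periods in Lemma 9 are not regular, since an agent is indifferent between the two sides of the curve when $e=0$. Such ties affect neither agent's utility. Allowing them nevertheless adds an exponential to the count.

The proof uses the doubling device of Fischer and Rabin (1974). Davenport and Heintz (1988) applied that device to quantifier elimination, and Brown and Davenport (2007) applied it to the tent map. What is new here is that each doubling can be performed without a new constraint.

**Theorem 16:**

*(i) For each $k\ge0$ there is a sequential one-constraint problem with $673k+271$ periods and scalar $x_0$ that has a value, and whose SPE decision $x_1$ is unique, continuous and piecewise affine in $x_0$ with $2^{2^k}$ pieces. The state dimension is bounded independently of $k$. Apart from a fixed beginning and end, the problem consists of $k$ copies of one fixed block of periods.*

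*(ii) In any sequential one-constraint problem with scalar $x_0$, if the SPE decision $x_1$ exists, is unique, and is piecewise affine in $x_0$, then it has at most $2^{2^{O(\tau)}}$ pieces.*

**Proof of (i):** Let $T(x)=2|x|-1$. Its $n$th iterate $T^n$ has $2^n$ pieces. Define

$$E_k(x,y)=\min\Bigl\{\max_{1\le j\le2^k}|z_j-T(z_{j-1})|\ :\ z_0=x,\ z_{2^k}=y\Bigr\}.$$

The minimum is attained, because chains that start at $x$ and have bounded errors form a bounded set. The function $E_k$ is nonnegative and vanishes exactly when $y=T^{2^k}(x)$. Splitting a chain at its midpoint gives

$$E_{k+1}(x,y)=\min_z\max\{E_k(x,z),E_k(z,y)\}. \tag{4}$$

By induction, each $E_k$ is 2-Lipschitz in the norm $\|\cdot\|_1$.

For $w\in\mathbf R^2$, let

$$\Delta=\min\{\|w-(x,z)\|_1,\ \|w-(z,y)\|_1\}.$$

A circuit with five gates computes $\Delta$. The Lipschitz bound gives

$$E_k(w)-3\Delta\le\max\{E_k(x,z),E_k(z,y)\}-\Delta.$$

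So the left side tends to $-\infty$ as $\|w\|\to\infty$, and its maximum over $w$ is $\max\{E_k(x,z),E_k(z,y)\}$.

Starting from $(E_k(w),-E_k(w))+H$, use Proposition 11 to add $(-3\Delta,3\Delta)$ in 670 periods. Before these, let agent 2 choose $z$ and then let agent 1 choose the two coordinates of $w$. All optima are attained. Apart from $H$, which these three decisions do not affect, the utilities sum to zero, so all maximizers give the same pair. By (4),

$$(E_k,-E_k)+H\ \Rightarrow_{673}\ (E_{k+1},-E_{k+1})+H,$$

and the block of periods does not depend on $k$.

The function $E_0=|y-2|x|+1|$ needs two gates. Lemma 7 and Proposition 11 therefore provide $(E_0,-E_0)+H$ in 270 periods. Place $k$ blocks before these and substitute $(a,p,q)=0$. Finally, add a first period in which agent 2 chooses $y=x_1$, with $x=x_0$. Agent 2 maximizes $-E_k(x_0,x_1)$, so every SPE has $x_1=T^{2^k}(x_0)$.

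**Proof of (ii):** We use the following bound (Collins, 1975; Basu et al., 2006, Chapter 11). A first-order formula over the reals with $n$ variables and $O(n)$ polynomials of degree at most two is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are $2^{2^{O(n)}}$.

Take $r=(U_1,U_2,x_1)$. Since $\Pi_{t+1}$ occurs only once in (1), expanding (1) describes the graph of $x_1$ with $O(\tau)$ variables and $O(\tau)$ quadratics. A constant number of further variables and quadratics expresses that this function is affine on no neighborhood of a given point. After quantifier elimination, the resulting finite set of breakpoints lies among the roots of $2^{2^{O(\tau)}}$ nonzero univariate polynomials of degree $2^{2^{O(\tau)}}$. □

The examples do not depend on having an unbounded feasible set. In Theorems 15 and 16(i), the maximizers are bounded on bounded sets of histories. Restrict $x_0$ to a compact interval whose interior contains all breakpoints. One can then impose, period by period, bounds $|x_t|\le M_t$ that no maximizer reaches. The feasible set becomes compact, the equilibrium decisions are unchanged, and only $x_\tau\ge0$ is ever active at an equilibrium decision.

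## 4 COMPLEXITY OF THE EQUILIBRIUM PROBLEM

Following Meijer et al. (2025), let $\mathrm Q\mathbb R$ be the class of decision problems that reduce in polynomial time to the first-order theory of the reals, with no bound on quantifier alternation. We use two results.

**Theorem (Meijer et al., 2025, Theorem 2):** *It is $\mathrm Q\mathbb R$-complete to decide sentences $\exists z_1\forall z_2\cdots\Phi(z_1,\dots,z_n)$ in which existential variables range over $[\frac12,2]$, universal variables range over $[\frac34,1]$, and $\Phi$ is a conjunction of equations of the forms $u=1$, $u+v=w$ and $uv=1$.* □

**Theorem (Fischer and Rabin, 1974):** *There is $c>0$ such that every decision procedure for the first-order theory of the reals takes at least $2^{cn}$ steps on some sentence of length $n$, for infinitely many $n$.* □

**Theorem 17:** *Deciding whether a one-constraint problem with rational data and a given rational initial state has an SPE is $\mathrm Q\mathbb R$-complete. This holds even if only the first period is simultaneous and each utility is strictly concave in the agent's own decisions.*

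*For sequential one-constraint problems that have this concavity and are known to have a value, deciding whether agent 1's equilibrium utility is zero is $\mathrm Q\mathbb R$-hard.*

*For some $\beta>0$, every algorithm for either question needs time $2^{L^\beta}$ for infinitely many input lengths $L$.*

**Proof:** Expanding (1) with $r=U$ expresses $\Pi_1(x_0)\ne\emptyset$ by a sentence of polynomial length. This gives membership.

For hardness, take a sentence of the form above. Write its equations as $p=0$, and list the polynomials $p$ and $-p$ as $q_1,\dots,q_M$. Introduce $z_0=1$ and write each $q_j$ as a homogeneous quadratic in $z=(z_0,\dots,z_n)$. Each is then a sum of at most three monomials with coefficients $\pm1$. Put

$$\nu=\min_{z_1}\max_{z_2}\cdots\ \max_{1\le j\le M}q_j(z),$$

with each variable in its prescribed interval. By continuity and compactness, all optima are attained. Hence $\nu\ge0$, with equality exactly when the sentence is true.

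For $\lambda\in[0,1]$ and $\eta\in[1,M]$, define

$$z^{(j)}_l=\min\{z_l,\ 2\lambda,\ 2(1-|\eta-j|)^+\}\quad(0\le l\le n),\qquad G(z,\lambda,\eta)=\sum_{j=1}^Mq_j(z^{(j)}).$$

Then $G(z,0,\eta)=0$, and $G(z,1,j)=q_j(z)$ for $j=1,\dots,M$. Each $z_l^{(j)}$ lies in $[0,2]$ and is 2-Lipschitz in each of $\lambda$ and $\eta$. Thus $G$ is $24M$-Lipschitz in each. With $K=24M+1$ and $\alpha_1,\alpha_2\in[0,1]$, put

$$F=G+\min\{|\alpha_1-\alpha_2|,\,1-\lambda\}+K\min\{\lambda,1-\lambda\}-K\min_{1\le j\le M}|\eta-j|.$$

Consider the game with utilities $(F,-F)$ and the following order of play:

1. The agents simultaneously choose $\alpha_1$ and $\alpha_2$.
2. Agent 2 chooses $\lambda$.
3. The variables $z_1,\dots,z_n$ are chosen in order, existential ones by agent 2 and universal ones by agent 1.
4. Agent 1 chooses $\eta$.

Replace each decision by an unrestricted one, projected onto its interval. Then $F$ is a quadratic in the decisions and the gate values of a circuit of polynomial size. Appending the tail with value $(F,-F)$ gives a one-constraint problem. In stages 2 through 4 the utilities are zero-sum and all optima are attained, so every subgame after the first period has a value.

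By the Lipschitz bound, the last term of $F$ makes an integer $\eta$ optimal. Let $g(\lambda)$ be the alternating optimum over $z_1,\dots,z_n$ of $\max_jG(z,\lambda,j)$. This function is $24M$-Lipschitz, with $g(0)=0$ and $g(1)=\nu$. Therefore

$$g(\lambda)+\min\{|\alpha_1-\alpha_2|,1-\lambda\}$$

is $K$-Lipschitz, and the term $K\min\{\lambda,1-\lambda\}$ makes an endpoint optimal for agent 2. Agent 1's value after the first period is consequently

$$\min\{|\alpha_1-\alpha_2|,\ \nu\}. \tag{5}$$

If $\nu=0$, every first-period pair extends to an SPE. If $\nu>0$, agent 2's only best response is $\alpha_2=\alpha_1$, and from such a pair agent 1 gains by deviating. An SPE thus exists exactly when the sentence is true.

For the sequential assertion, delete the first period and fix $(\alpha_1,\alpha_2)=(1,0)$. By (5), agent 1's value is $\min\{1,\nu\}$.

Proposition 12 supplies the concavity in both cases. Both reductions take polynomial time, so the time bound follows from the theorem of Fischer and Rabin. □

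## 5 SUMMARY AND CONCLUSIONS

Over many periods, the number of constraints controls neither the number of convex pieces of an SPE problem nor its computational difficulty. For sequential problems with the single constraint $x_\tau\ge0$ and a scalar initial state, the counts are as follows:

1) With identical or opposite utilities and attained optima, the value has at most two quadratic pieces.
2) With unique best responses after every history, the largest number of affine pieces is exactly $2^{\tau-1}+1$.
3) With a unique, piecewise affine first decision and ties allowed later, the largest number is $2^{2^{\Theta(\tau)}}$, even in bounded state dimension.

The two-period facet count of Macal and Hurter therefore has no extension independent of the horizon for general quadratic utilities, even when all best responses are unique. We know the reductions of Macal (1989) only through that paper's summary, and they may apply to a narrower class of market models.

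The results concern exact equilibria in pure strategies. Theorem 5 does not cover vector decisions or constraints shared by simultaneous movers. The concavity in Proposition 12 is in each agent's own decisions. Two questions remain open here: (1) whether one constraint is still universal when each utility is jointly concave in all decisions, and (2) how many pieces can occur in the resource duopoly with linear demand.
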